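# From Tresca's law to Signorini's conditions by a single error estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

S. Adly, L. Bourdin and F. Caubet proved that, under a twice epi-differentiability assumption on the friction functional, the solution to a scalar Tresca-type problem is differentiable along differentiable perturbations of the source term, and that the derivative solves a Signorini-type problem. We give a short self-contained proof of their theorem, under the same assumptions. The expected first-order expansion is inserted into an error estimate obtained by expanding a square. The proof needs no differentiability theory of proximal operators, no a priori bound and no weakly convergent subsequence. An independent appendix shows, with smooth data on the unit disk, that the assumption on the friction functional cannot be dropped. This disproves a conjecture of the same authors.

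**Keywords:** Tresca-type problem; Signorini-type problem; sensitivity analysis; a posteriori error estimate; polar cone.

**AMS Classification:** 49Q12, 46N10, 74M15.

## 1 Introduction

**Mechanical context.** Tresca's law describes a boundary that sticks until the stress reaches a given threshold, and may then slip. Signorini's conditions describe one-sided contact without friction. A scalar model of the first law is

$$
\left\{\begin{array}{rl} -\Delta u_t+u_t=f_t & \text{in } \Omega,\\ |\partial_{\mathrm n}u_t|\le 1 \text{ and } u_t\partial_{\mathrm n}u_t=-|u_t| & \text{on } \Gamma,\end{array}\right. \tag{TP$_t$}
$$

where $\Omega\subset\mathbb R^d$, $d\geq 1$, is a nonempty bounded connected open set with Lipschitz boundary $\Gamma$, and where $f_t\in \mathrm L^2(\Omega)$ depends on a parameter $t\ge0$.

**Motivations.** The two laws were linked by S. Adly, L. Bourdin and F. Caubet in [1, Theorem 3.16]. Their proof writes $u_t$ through the proximal operator of the friction functional $\Phi(v):=\int_\Gamma|v|$ and computes the subdifferential of $\Phi$. It then invokes the differentiability theory of R.T. Rockafellar [13] and C.N. Do [5], which rests on Attouch's theorem [2].

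The simplest substitute for that theory that we know of is due to C. Christof and G. Wachsmuth [3, Theorem 2.13]. Starting from a Lipschitz bound, they extract a weakly convergent subsequence of difference quotients. They pass to the limit in a variational inequality, using a lower limit inequality and a recovery sequence for each test function. Uniqueness for the limit problem and convergence of the norms then give strong convergence. Their result covers many other problems. Our purpose is to show that, for Problem (TP$_t$), one explicit inequality replaces this whole chain.

**Main result.** We prove the complete statement of [1, Theorem 3.16] (see Theorem 3.5). Assume that $t\mapsto f_t$ is differentiable at $0$, and that $\Phi$ has, at the unperturbed solution, a second-order epi-derivative equal to the integral of that of the absolute value. Then $t\mapsto u_t\in\mathrm H^1(\Omega)$ is differentiable at $0$, and $u_0'$ is the weak solution to a Signorini-type problem. It is a strong solution if moreover $\partial_{\mathrm n}u_0'\in\mathrm L^2(\Gamma)$ and the associated decomposition of $\Gamma$ is consistent.

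**Methodology.** Lemma 3.3 bounds the distance from the solution to any trial function in terms of that function and a trial friction force. Projecting the derivative of the data onto a cone splits it into two orthogonal parts. One part solves the Signorini-type problem and provides the trial function. The other provides the trial force. Their orthogonality makes the bound vanish in the limit.

**Additional comments.** The ingredients are classical. Lemma 3.3 is an estimate in the tradition of W. Prager and J.L. Synge [11], and versions for friction laws are due to S. Repin and J. Valdman [12] (see also [10]). The splitting is that of J.-J. Moreau [9]. Approximation by feasible directions goes back to F. Mignot [8] and A. Haraux [7], and J. Sokołowski [14] applied it to friction forces through duality (see also [4, Section 2]). G. Wachsmuth [15, Theorem 12] also differentiates a solution map by estimating a residual, but assumes that the resolvent is directionally differentiable, which is what must be proved here. Our contribution is to combine these ideas into a direct proof.

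**Organization of the paper.** Section 2 contains two reminders. Section 3 contains the entire proof, including the well-posedness of both problems. Section 4 concludes. Appendix A, which is not used in the proof, discusses the assumption on $\Phi$.

## 2 Basics of convex analysis

Let $\mathrm H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. All limits in $t$ are taken as $t\to0^+$.

### 2.1 Projection onto a cone

The projection $q$ of $x\in\mathrm H$ onto a nonempty closed convex set $S$ is the unique $q\in S$ such that $\langle x-q,p-q\rangle\le0$ for all $p\in S$. Suppose that $S=\overline{\mathcal C}$ is the closure of a convex cone $\mathcal C$. The choices $p=0$ and $p=2q$ give $\langle x-q,q\rangle=0$. Hence we obtain Moreau's decomposition

$$
x=w+q,\qquad q\in\overline{\mathcal C},\qquad w\in\mathcal C^\circ,\qquad \langle w,q\rangle=0, \tag{1}
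$$

where $\mathcal C^\circ:=\{\varphi\in\mathrm H\mid \langle p,\varphi\rangle\le0 \text{ for all } p\in\mathcal C\}$ is the polar cone.

### 2.2 Twice epi-differentiability

Let $\Psi:\mathrm H\to\mathbb R$ be convex and continuous, and let $y$ be a subgradient of $\Psi$ at $x$. Set

$$
\Delta_t^2\Psi(x|y)(z):=\frac{\Psi(x+tz)-\Psi(x)-t\langle y,z\rangle}{t^2}\ge0 .
$$

The function $\Psi$ is *twice epi-differentiable* at $x$ for $y$ if the epigraphs of these quotients converge, in the sense of Mosco, to the epigraph of a function $\mathrm d_e^2\Psi(x|y)$. Spelled out (see [2, Proposition 3.19]), this means that for every $z\in\mathrm H$:

(a) $\limsup\Delta_t^2\Psi(x|y)(z_t)\le \mathrm d_e^2\Psi(x|y)(z)$ for some family $z_t\to z$;

(b) $\liminf\Delta_t^2\Psi(x|y)(z_t)\ge \mathrm d_e^2\Psi(x|y)(z)$ for every family $z_t\rightharpoonup z$.

We need nothing about this notion beyond its definition.

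## 3 Main result

### 3.1 Functional setting

From now on $\mathrm H:=\mathrm H^1(\Omega)$, with $\langle v,\varphi\rangle:=\int_\Omega\nabla v\cdot\nabla\varphi+\int_\Omega v\varphi$. Boundary values are traces, and pointwise relations on $\Gamma$ hold almost everywhere. Given $f\in\mathrm L^2(\Omega)$ and $\mu\in\mathrm L^2(\Gamma)$, the Riesz theorem defines $F\in\mathrm H$ and $T\mu\in\mathrm H$ by

$$
\langle F,\varphi\rangle=\int_\Omega f\varphi,\qquad \langle T\mu,\varphi\rangle=\int_\Gamma\mu\varphi\qquad\text{for all }\varphi\in\mathrm H.
$$

The maps $f\mapsto F$ and $T$ are linear and continuous.

If $v\in\mathrm H$ and $\Delta v\in\mathrm L^2(\Omega)$, then $\partial_{\mathrm n}v\in\mathrm H^{-1/2}(\Gamma)$ is defined by Green's formula: its value on the trace of $\varphi\in \mathrm H$ is $\int_\Omega\varphi\Delta v+\int_\Omega\nabla v\cdot\nabla\varphi$ (see [6, Chapter I, Corollary 2.6]). Testing first with $\mathrm C_c^\infty(\Omega)$ and then with $\mathrm H$, we see that

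$$
v+T\mu=F\quad\Longleftrightarrow\quad -\Delta v+v=f\ \text{ in }\mathcal D'(\Omega)\ \text{ and }\ \partial_{\mathrm n}v=-\mu. \tag{2}
$$

### 3.2 The Signorini-type problem

Given a measurable partition $\Gamma=\Gamma_{\mathrm N}\cup\Gamma_{\mathrm D}\cup\Gamma_{\mathrm S-}\cup\Gamma_{\mathrm S+}$, consider

$$
\left\{\begin{array}{rl} -\Delta w+w=f & \text{in }\Omega,\\ \partial_{\mathrm n}w=0&\text{on }\Gamma_{\mathrm N},\\ w=0&\text{on }\Gamma_{\mathrm D},\\ w\le0,\ \partial_{\mathrm n}w\le0\text{ and }w\partial_{\mathrm n}w=0&\text{on }\Gamma_{\mathrm S-},\\ w\ge0,\ \partial_{\mathrm n}w\ge0\text{ and }w\partial_{\mathrm n}w=0&\text{on }\Gamma_{\mathrm S+}.\end{array}\right. \tag{SP}
$$

We introduce the closed convex cones

$$
\mathcal K^0:=\{\varphi\in\mathrm L^2(\Gamma)\mid\varphi\le0\text{ on }\Gamma_{\mathrm S-},\ \varphi=0\text{ on }\Gamma_{\mathrm D},\ \varphi\ge0\text{ on }\Gamma_{\mathrm S+}\},\qquad \mathcal K:=\{\varphi\in\mathrm H\mid\varphi_{|\Gamma}\in\mathcal K^0\}.
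$$

**Definition 3.1.** A *weak solution* to (SP) is a function $w\in\mathcal K$ such that $\langle F-w,\varphi-w\rangle\le0$ for all $\varphi\in\mathcal K$. A *strong solution* is a function $w\in\mathrm H$ that satisfies the equation in $\mathcal D'(\Omega)$, has $\partial_{\mathrm n}w\in\mathrm L^2(\Gamma)$, and satisfies the boundary conditions almost everywhere. The partition is *consistent* if the traces of the elements of $\mathcal K$ are dense in $\mathcal K^0$, and almost every point of $\Gamma$ is interior to one of the four parts.

There is exactly one weak solution, namely the projection of $F$ onto $\mathcal K$.

**Proposition 3.2.** *If the partition is consistent and the weak solution $w$ satisfies $\partial_{\mathrm n}w\in\mathrm L^2(\Gamma)$, then $w$ is a strong solution.*

*Proof.* The test functions $w\pm\psi$, with $\psi\in\mathrm C_c^\infty(\Omega)$, give the equation in $\Omega$. By (2), $w-F=T\sigma$ with $\sigma:=\partial_{\mathrm n}w$. The test functions $0$ and $w+\varphi$ then give

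$$
\int_\Gamma\sigma w\le0\qquad\text{and}\qquad\int_\Gamma\sigma\varphi\ge0
$$

for all $\varphi\in\mathcal K$, and by density for all $\varphi\in\mathcal K^0$. Choose $\varphi$ equal to $-\sigma$ on $\Gamma_{\mathrm N}$, to $0$ on $\Gamma_{\mathrm D}$, to $\min(-\sigma,0)$ on $\Gamma_{\mathrm S-}$ and to $\max(-\sigma,0)$ on $\Gamma_{\mathrm S+}$. Since $\sigma\varphi=-\varphi^2$, we get $\varphi=0$. Thus $\sigma=0$ on $\Gamma_{\mathrm N}$, $\sigma\le0$ on $\Gamma_{\mathrm S-}$ and $\sigma\ge0$ on $\Gamma_{\mathrm S+}$. It follows that $\sigma w\ge0$ on $\Gamma$, and the first inequality forces $\sigma w=0$. $\square$

### 3.3 The Tresca-type problem and an error estimate

Let $\mathcal B:=\{\mu\in\mathrm L^\infty(\Gamma)\mid|\mu|\le1\}$. By (2), a function $u\in\mathrm H$ solves the Tresca-type problem with source $f$ if and only if there is $\lambda\in\mathcal B$, namely $\lambda=-\partial_{\mathrm n}u$, such that

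$$
u+T\lambda=F\qquad\text{and}\qquad\lambda u=|u|\ \text{ on }\Gamma. \tag{3}
$$

**Lemma 3.3.** *If $(u,\lambda)\in\mathrm H\times\mathcal B$ satisfies (3), then, for all $(y,\nu)\in\mathrm H\times\mathcal B$,*

$$
\|u-y\|^2\le\|F-y-T\nu\|^2+2\int_\Gamma\big(|y|-\nu y\big).
$$

*Proof.* Since $F-y-T\nu=(u-y)+T(\lambda-\nu)$, expanding the square gives

$$
\|F-y-T\nu\|^2\ge\|u-y\|^2+2\int_\Gamma(\lambda-\nu)(u-y).
$$

Moreover $(\lambda-\nu)(u-y)=(|u|-\nu u)+(\nu y-\lambda y)\ge\nu y-|y|$ on $\Gamma$. $\square$

**Proposition 3.4.** *For each $f\in\mathrm L^2(\Omega)$, the Tresca-type problem has exactly one solution.*

*Proof.* Uniqueness follows from Lemma 3.3, with a second solution as $(y,\nu)$. For existence we use the classical dual construction (compare [4, Proposition 2.1]). The Hahn–Banach theorem and the duality $\mathrm L^1(\Gamma)'=\mathrm L^\infty(\Gamma)$ give

$$
T\mathcal B=\{b\in\mathrm H\mid|\langle b,\varphi\rangle|\le\|\varphi\|_{\mathrm L^1(\Gamma)}\text{ for all }\varphi\in\mathrm H\},
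$$

so this set is closed and convex. Let $T\lambda$, with $\lambda\in\mathcal B$, be the projection of $F$ onto it, and let $u:=F-T\lambda$. Then $\int_\Gamma(\nu-\lambda)u\le0$ for all $\nu\in\mathcal B$. With $\nu=\operatorname{sign}u$, the integrand is $|u|-\lambda u\geq 0$, so it vanishes and (3) holds. $\square$

### 3.4 Differentiation with respect to the parameter

Let $u_t$ be the solution to (TP$_t$), and let $F_t\in\mathrm H$ correspond to $f_t$ as in Section 3.1.

**Theorem 3.5** ([1, Theorem 3.16])**.** *Assume that:*

(A1) *the map $t\mapsto f_t\in\mathrm L^2(\Omega)$ has a derivative $f_0'$ at $t=0$;*

(A2) *$\Phi$ is twice epi-differentiable at $u_0$ for $F_0-u_0$ and, for all $z\in\mathrm H$,*

$$
\mathrm d_e^2\Phi(u_0|F_0-u_0)(z)=\int_\Gamma\mathrm d_e^2|\cdot|\big(u_0(s)\,\big|\,\partial_{\mathrm n}(F_0-u_0)(s)\big)(z(s))\,\mathrm ds.
$$

*Then $t\mapsto u_t\in\mathrm H^1(\Omega)$ has a derivative $u_0'$ at $t=0$. It is the unique weak solution to* (SP) *for the source $f_0'$ and the partition*

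$$
\begin{aligned}
\Gamma_{\mathrm N}&:=\{u_0\ne0\}, & \Gamma_{\mathrm D}&:=\{u_0=0,\ |\partial_{\mathrm n}u_0|<1\},\\
\Gamma_{\mathrm S-}&:=\{u_0=0,\ \partial_{\mathrm n}u_0=1\}, & \Gamma_{\mathrm S+}&:=\{u_0=0,\ \partial_{\mathrm n}u_0=-1\}.
\end{aligned}
$$

*If in addition $\partial_{\mathrm n}u_0'\in\mathrm L^2(\Gamma)$ and this partition is consistent, then $u_0'$ is a strong solution.*

*Proof.* Put $\lambda:=-\partial_{\mathrm n}u_0=\partial_{\mathrm n}(F_0-u_0)$. By (A1), $(F_t-F_0)/t$ converges to the element $F_0'\in\mathrm H$ that corresponds to $f_0'$. By (3),

$$
Q_t(z):=\Delta_t^2\Phi(u_0|F_0-u_0)(z)=\int_\Gamma\frac{|u_0+tz|-\lambda(u_0+tz)}{t^2}\ge0 . \tag{4}
$$

*Step 1: the candidate.* Consider the convex set and the convex cone

$$
\mathcal M:=\{\mu\in\mathcal B\mid\mu=\lambda\text{ on }\Gamma_{\mathrm N}\},\qquad\mathcal C:=\{c\,T(\mu-\lambda)\mid c\ge0,\ \mu\in\mathcal M\}.
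$$

For $\varphi\in\mathrm H$ we have

$$
\max_{\mu\in\mathcal M}\,\langle T(\mu-\lambda),\varphi\rangle=\int_{\Gamma\setminus\Gamma_{\mathrm N}}\big(|\varphi|-\lambda\varphi\big).
$$

The integrand is nonnegative, and it vanishes almost everywhere exactly when $\varphi\in\mathcal K$. Hence $\mathcal C^\circ=\mathcal K$, and (1) gives

$$
F_0'=w+q,\qquad q\in\overline{\mathcal C},\qquad w\in\mathcal K,\qquad\langle w,q\rangle=0 .
$$

For $\varphi\in\mathcal K$ we get $\langle F_0'-w,\varphi-w\rangle=\langle q,\varphi\rangle\le0$. So $w$ is the weak solution named in the statement.

*Step 2: use of* (A2). Take $z=w$ in (4). At almost every $s\in\Gamma$, the integrand is $\Delta_t^2|\cdot|(u_0(s)|\lambda(s))(w(s))$, and it is zero for small $t$. Indeed, $\lambda=\operatorname{sign}u_0$ on $\Gamma_{\mathrm N}$, while $u_0=0$ and $\lambda w=|w|$ elsewhere. The integrand in (A2) therefore vanishes for $z=w$, and condition (a) of Section 2.2 shows that

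$$
\text{there is a family } w_t\to w \text{ in } \mathrm H \text{ such that } Q_t(w_t)\to0. \tag{R}
$$

*Step 3: the estimate.* Fix $p=c\,T(\mu-\lambda)\in\mathcal C$. For $t>0$ with $ct\le1$, set

$$
y:=u_0+tw_t,\qquad\nu:=\lambda+ct(\mu-\lambda)\in\mathcal B .
$$

Since $u_0+T\lambda=F_0$, and $(\mu-\lambda)u_0=0$ on $\Gamma$, we have

$$
F_t-y-T\nu=F_t-F_0-t(w_t+p),\qquad\int_\Gamma\big(|y|-\nu y\big)=t^2\big(Q_t(w_t)-\langle p,w_t\rangle\big).
$$

Lemma 3.3, applied to $u_t$ and divided by $t^2$, now reads

$$
\left\|\frac{u_t-u_0}t-w_t\right\|^2\le\left\|\frac{F_t-F_0}t-w_t-p\right\|^2+2Q_t(w_t)-2\langle p,w_t\rangle. \tag{5}
$$

Letting $t\to0^+$ yields

$$
\limsup\left\|\frac{u_t-u_0}t-w\right\|^2\le\|q-p\|^2-2\langle p,w\rangle\qquad\text{for every }p\in\mathcal C.
$$

As $p\to q$, the right-hand side tends to $-2\langle q,w\rangle=0$. Thus $u_0'$ exists and equals $w$. The last assertion is Proposition 3.2. $\square$

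**Remark 3.6.** The proof uses less than is assumed. Assumption (A2) enters only through (R), which concerns the single function $w$. Of the two conditions that define consistency, only the density condition is used.

## 4 Concluding remarks

The differentiability statement of Theorem 3.5 reduces to the projection theorem and Inequality (5), which is also an explicit error bound at positive $t$. Two features make this possible: the friction functional is positively homogeneous, and under (A2) its second-order epi-derivative vanishes on $\mathcal K$. Problems with nonzero second-order terms are not treated here, and we refer to [3, 5] for them.

## A On Assumption (A2)

We keep the notation of Section 3.4, and note that Step 1 does not use (A2). We first check that (R) is necessary, which is an instance of an observation in [3, Theorem 2.7].

**Proposition A.1.** *Under* (A1), *one has $(u_t-u_0)/t\to w$ in $\mathrm H$ if and only if* (R) *holds.*

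*Proof.* Sufficiency is Step 3. Conversely, suppose that $v_t:=(u_t-u_0)/t\to w$, and let $\lambda_t:=-\partial_{\mathrm n}u_t$. On $\Gamma$,

$$
(\lambda_t-\lambda)(u_t-u_0)=(|u_t|-\lambda u_t)+(|u_0|-\lambda_tu_0)\ge|u_t|-\lambda u_t .
$$

Integrating and using (3) and (4), we find

$$
0\le Q_t(v_t)\le\Big\langle\frac{F_t-F_0}t-v_t,\,v_t\Big\rangle\longrightarrow\langle q,w\rangle=0 .
$$

So (R) holds with $w_t=v_t$. $\square$

It is conjectured in [1, Remark B.2] that (A2) always holds. In the following counterexample, the zero set of $u_0$ on $\Gamma$ has measure zero but positive capacity. This idea is taken from [4, Theorem 3.1], where such sets are used to disprove polyhedricity. The verification needs no capacity theory.

**Proposition A.2.** *Let $\Omega$ be the unit disk of $\mathbb R^2$. There is $f_0\in\mathrm C^\infty(\overline\Omega)$ such that, for $f_t:=f_0-t$, the quotients $(u_t-u_0)/t$ do not converge in $\mathrm H$ to the weak solution $w$ of the Signorini-type problem of Theorem 3.5. In particular* (A2) *fails.*

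*Proof.* Parameterize $\Gamma$ by the angle $\theta$. Let $E\subset[0,1]$ be the middle-thirds Cantor set, and let $E_n$ be its $n$-th stage, made of $2^n$ intervals of length $3^{-n}$. Choose a nonnegative $g\in\mathrm C^\infty(\Gamma)$ whose zero set is $E$. Choose a smooth function $\chi$ equal to $0$ near $0$ and to $1$ near $1$. In polar coordinates, set

$$
u_0(r,\theta):=\chi(r)\big(g(\theta)+1-r\big),\qquad f_0:=-\Delta u_0+u_0 .
$$

On $\Gamma$ we have $u_0=g\geq 0$ and $\partial_{\mathrm n}u_0=-1$. So $u_0$ solves (TP$_0$), with $\lambda=1$. As $E$ has measure zero, $\mathcal K=\mathrm H$ and $w=F_0'=-1$. By Proposition A.1, it suffices to disprove (R).

Consider the probability densities $\rho_n:=(3/2)^n\mathbf 1_{E_n}$. We claim that $(T\rho_n)_n$ is bounded in $\mathrm H$. The difference $\rho_{n+1}-\rho_n$ has mean zero on each component $I$ of $E_n$. It is bounded in absolute value by $\rho_n$, so its $\mathrm L^2$-norm is at most $(3/2)^{n/2}$. If $\varphi\in\mathrm H$ has mean $\varphi_I$ on $I$, Jensen's inequality gives

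$$
\int_I|\varphi-\varphi_I|^2\le3^{-n}\int_I\int_I\frac{|\varphi(a)-\varphi(b)|^2}{|a-b|^2}\,\mathrm da\,\mathrm db .
$$

We sum over $I$, and use the Cauchy–Schwarz inequality and the continuity of the trace from $\mathrm H$ to $\mathrm H^{1/2}(\Gamma)$. This gives

$$
\Big|\int_\Gamma(\rho_{n+1}-\rho_n)\varphi\Big|\le\kappa\,2^{-n/2}\|\varphi\|,
$$

with $\kappa$ independent of $n$ and $\varphi$. The claim follows by summing over $n$.

Now let $w_t\to-1$ in $\mathrm H$, and take $t=3^{-n}$. Since $0\le\rho_n\le2/t$, Formula (4) gives

$$
Q_t(w_t)=\frac2t\int_\Gamma\max\Big(-\frac gt-w_t,\,0\Big)\ge-\int_\Gamma\rho_n\Big(\frac gt+w_t\Big)=1-3^n\int_\Gamma\rho_ng-\langle T\rho_n,w_t+1\rangle .
$$

Both $g$ and $g'$ vanish on $E$, so $g=O(9^{-n})$ uniformly on $E_n$. The right-hand side therefore tends to $1$ as $n\to\infty$, and (R) fails. $\square$
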